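# On the price of temperature: exponential weights versus empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregate with exponential weights (AEW) tends to empirical risk minimization (ERM) as its temperature $T$ tends to $0$, and at low temperatures both are suboptimal in the worst case. We ask whether AEW is as good as ERM *on each individual problem*, given $n$ observations, a dictionary of $M$ functions and no Bernstein condition. We prove three results. First, the answer is negative at the scale $(\log M)/n$ of optimal aggregation: there are regression problems on which both ERM and high-temperature AEW achieve that rate, while low-temperature AEW does not. Second, for the quadratic loss and any fixed low temperature, the largest amount by which the expected risk of AEW can exceed that of ERM is of exact order $(\log M)^2/n$. Third, for every bounded loss, all approximate minimizers of the empirical risk, Gibbs measures included, have nearly the same excess risk, both in expectation and in distribution. The relevant cost of an optimization error $\varepsilon$ is $\varepsilon\log M$, up to a polylogarithmic multiple of $1/n$, and the factor $\log M$ is necessary.

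## 1. Introduction and main results

Let $Z,Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $F=\{f_1,\dots,f_M\}$ be a dictionary, with $n,M\ge2$. Let $Q$ be a loss function such that $0\le Q(Z,f)\le1$ for $f\in F$. The risk and the empirical risk are
$$R(f)=\mathbb E\,Q(Z,f),\qquad R_n(f)=\frac1n\sum_{i=1}^nQ(Z_i,f).$$
The main example is the quadratic loss, where $Z=(X,Y)$ and $Q(Z,f)=(Y-f(X))^2$. For a procedure $\hat f$ we write
$$\mathcal E(\hat f)=\mathbb E R(\hat f)-\min_{f\in F}R(f).$$
We denote by $\hat f^{\rm ERM}$ a minimizer of $R_n$ in $F$, with ties broken in any way. The AEW with temperature $T>0$ is
$$\tilde f_T=\sum_{j=1}^M\hat\theta_jf_j,\qquad \hat\theta_j=\frac{\exp(-nR_n(f_j)/T)}{\sum_{k}\exp(-nR_n(f_k)/T)} .$$

The worst-case behavior of these procedures for the quadratic loss has been studied extensively. The optimal rate of aggregation is $(\log M)/n$ [14], and ERM misses it [9]. Lecué and Mendelson [10] proved that AEW misses it too: in expectation when $T$ is below an absolute constant, and in probability over a much wider range of temperatures (see [1] for the progressive mixture rule). Recently, Høgsgaard, Rebeschini and Wegel [8] settled the high-temperature case. When $Y$ and the dictionary take values in $[0,1]$,
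$$\mathcal E(\tilde f_T)\le\frac{T\log M}{n+1}\qquad\text{for every }T\ge4. \tag{1.1}$$
There are also bounds that adapt to the problem. They hold for AEW under a Bernstein condition [7, 10], and for other aggregates without it [13].

None of these results compares AEW with the *actual* performance of ERM. Yet such a comparison is the reason offered in [10] for expecting fast rates at low temperatures: AEW is then close to ERM, so it should do well when ERM does. What is proved there is that the Bernstein condition, which is sufficient for ERM, is also sufficient for AEW. The underlying principle is left open.

**Question 1.1.** Does low-temperature AEW perform as well as ERM on every problem? If not, how large can $\mathcal E(\tilde f_T)-\mathcal E(\hat f^{\rm ERM})$ be?

An example in [8, Proposition 1] shows that this difference can be of order $T(\log M)/n$, which is harmless for optimality. In the other direction, uniform convergence bounds it only by order $\sqrt{(\log M)/n}$. The difficulty is that two functions whose empirical risks differ by $1/n$ may have risks that differ by $1/\sqrt n$. We show the following:

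- AEW can be suboptimal on problems where ERM is optimal (Theorem A).
- For the quadratic loss and a fixed low temperature, the largest possible difference is of order $(\log M)^2/n$ (Theorems A and B).
- A two-sided comparison holds for every bounded loss, every temperature and every approximate minimizer of the empirical risk (Theorem C).

**Theorem A.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $M\ge c_0$, $n\ge c_0\log^3M$, $0<T_0\le c_1$ and $1\le x\le\log M$. Then there are a pair $(X,Y)$ with $Y=0$ and a dictionary of $M$ functions with values in $[0,1]$ such that, for the quadratic loss, $f_2,\dots,f_M$ have the same excess risk*
$$\delta=R(f_j)-R(f_1)\sim\frac{T_0\log^2M}{xn},$$
*and:*

1. *with probability at least $1-e^{-x}$, $f_1$ is the only minimizer of $R_n$, and so $\mathcal E(\hat f^{\rm ERM})\le e^{-x}\delta$;*
2. *$\mathcal E(\tilde f_T)\ge3\delta/4$ for every $T\in[T_0,c_1]$.*

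For $x=1$, the difference in Question 1.1 is at least of order $T_0(\log M)^2/n$. For $x=2\log\log M$, we obtain from Theorem A and (1.1) a single problem on which
$$\mathcal E(\hat f^{\rm ERM})\lesssim\frac1n,\qquad \mathcal E(\tilde f_{T_0})\gtrsim\frac{T_0\log^2M}{n\log\log M},\qquad \mathcal E(\tilde f_4)\lesssim\frac{\log M}n .$$
Thus the optimal rate can be lost and then recovered as the temperature increases from $0$.

The next result shows that this is the worst that can happen.

**Theorem B.** *There is an absolute constant $c$ with the following property. Let $T>0$ and $\gamma=\min\{1,Te^{-2/T}/4\}$. For the quadratic loss, every $(X,Y)$ and every dictionary with $(Y-f_j(X))^2\le1$,*
$$\mathcal E(\tilde f_T)\le\Big(1-\frac\gamma2\Big)\mathcal E(\hat f^{\rm ERM})+\frac{c(1+T)}{\gamma}\cdot\frac{\log^2M}{n}.$$

Hence, for fixed $T\le c_1$, and for $M\ge c_0$ and $n\ge c_0\log^3M$, the supremum of $\mathcal E(\tilde f_T)-\mathcal E(\hat f^{\rm ERM})$ over all such problems is $(\log M)^2/n$, up to constants that depend only on $T$. Moreover, the leading factor is smaller than $1$. Whenever ERM is much slower than $(\log M)^2/n$, any fixed positive temperature improves on it by a constant factor.

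Theorem B uses the curvature of the loss, and its constant deteriorates as $T\to0$. Our last result has neither limitation. Let $\Delta\in[0,1]^M$ be the vector of excess risks, $\Delta_j=R(f_j)-\min_FR$. For a probability vector $\theta$, the number $\theta\cdot\Delta$ is the average excess risk of a function drawn from $\theta$.

**Definition 1.2.** A probability vector $\theta$, which may depend on the data and on auxiliary randomness, is an *$\varepsilon$-minimizer* if, almost surely,
$$\sum_{j=1}^M\theta_j\exp\Big(\frac{R_n(f_j)-\min_FR_n}{\varepsilon}\Big)\le2 .$$

Any selector $\hat f\in F$ with $R_n(\hat f)\le\min_FR_n+\varepsilon\log2$ is an $\varepsilon$-minimizer, even if it is chosen with knowledge of $P$. In particular, ERM is one for every $\varepsilon>0$. By Lemma 3.1 below, the weights $\hat\theta$ of AEW form an $\varepsilon$-minimizer for $\varepsilon=T(\log_2M)/n$.

**Theorem C.** *There is an absolute constant $c$ such that the following is true for every loss with values in $[0,1]$, every $P$ and every dictionary. Let $\theta$ and $\theta'$ be $\varepsilon$-minimizers, and set*
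$$\kappa=\varepsilon\log M+\frac{(\log M)^2\log^2(Mn)}{n}.$$

1. *For all $r\ge0$ and $t>0$,*
$$\mathbb P[\theta\cdot\Delta>r+t]\le\mathbb P[\theta'\cdot\Delta>r]+\frac{c\kappa}t .$$
2. *In expectation,*
$$\Big|\sqrt{\mathbb E\,\theta\cdot\Delta}-\sqrt{\mathbb E\,\theta'\cdot\Delta}\Big|\le c\sqrt\kappa .$$

*In particular, if $R$ is convex, then for all $T>0$ and $0<\eta\le1$,*
$$\mathcal E(\tilde f_T)\le(1+\eta)\,\mathcal E(\hat f^{\rm ERM})+\frac c\eta\big(T+\log^2(Mn)\big)\frac{\log^2M}{n}. \tag{1.2}$$

So, as soon as the excess risk of ERM is much larger than $\kappa$, all $\varepsilon$-minimizers have the same expected excess risk, including the leading constant. Both upper and lower bounds pass from any one of them to all the others. The term $\varepsilon\log M$ cannot be improved (Remark 4.1).

Section 2 contains comments on these results, and Section 3 collects elementary facts about Gibbs measures. The three theorems are proved in Sections 4–6. The letters $c,c',\dots$ stand for positive absolute constants that may differ between occurrences. We write $a\lesssim b$ for $a\le cb$, and $a\sim b$ when $a\lesssim b\lesssim a$.

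## 2. Comments

The two logarithms in Theorem A have different origins. Repeating a function $K$ times lowers its effective empirical risk in AEW by $T(\log K)/n$ and has no effect on ERM. This device is also used in [8, Proposition 1]. The second logarithm appears because the maximum of $K$ independent sums fluctuates on a scale $\log K$ times smaller than its mean. A bonus of size $T(\log K)/n$ can therefore decide a contest between functions whose risks differ by $T(\log K)^2/n$. In our example, the ratio between the second moment and the mean of the excess loss is of order $T_0(\log M)/x$, so there is no conflict with the Bernstein-class bound of [10].

The usual treatment of optimization error adds $\varepsilon$ to an *upper bound* on the risk of ERM (see, e.g., [4]). Theorem C concerns the risk itself, for which the correct cost is $\varepsilon\log M$. The closest earlier result that we know of is due to Bartlett and Mendelson [2], who locate the risk of approximate empirical minimizers from above and below in Bernstein classes. The first part of Theorem C is also related to anti-concentration for the difference of two maxima, which is studied for Gaussian vectors in [3]. Our proof uses no Gaussian approximation and no assumption on the covariances of the losses.

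The square roots in Theorem C cannot be removed. Let $Z$ be a random sign and let $Q(Z,f_u)=\frac12+\frac{uZ}4+\frac{u^2}{8\sqrt n}$ for $u\in n^{-1/4}\mathbb Z\cap[-1,1]$. Up to a term that does not depend on $u$,
$$R_n(f_u)=\frac{(u-\hat u)^2}{8\sqrt n},\qquad \hat u=-\frac1{\sqrt n}\sum_iZ_i.$$
For large $n$, the event $1/4\le|\hat u|\le1/2$ has probability bounded away from $0$. On it, the two grid points surrounding $\hat u$ both minimize $R_n$ up to $1/(8n)$, while their risks differ by order $n^{-3/4}$. Thus two $(1/n)$-minimizers can have expected risks that differ by order $n^{-3/4}$, although $\kappa\sim(\log n)^4/n$.

Some finer points remain open. We do not know whether the factor $\log^2(Mn)$ in $\kappa$ is needed, or whether the residual term of Theorem B can be made uniform as $T\to0$. Also, on problems where ERM achieves the optimal rate, Theorems A and B differ by a factor $\log\log M$.

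## 3. Preliminary results on Gibbs measures

From now on, $L=\log M$, $\Lambda=\log(Mn)$, $R^*=\min_FR$, and
$$\ell_j=Q(\cdot,f_j),\qquad \xi_j=\ell_j-R(f_j),\qquad S_j=nR_n(f_j),\qquad D_j=S_j-\min_kS_k .$$
For functions of $z$, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ are taken with respect to $P$. For $x\in\mathbb R^M$ and $\tau>0$, let
$$\pi^\tau_j(x)=\frac{e^{-x_j/\tau}}{\sum_ke^{-x_k/\tau}},$$
so that $\hat\theta=\pi^T(S)$. For a probability vector $\pi$ and $g,h\in\mathbb R^M$, put
$${\rm Cov}_\pi(g,h)=\frac12\sum_{j,k}\pi_j\pi_k(g_j-g_k)(h_j-h_k),\qquad{\rm Var}_\pi(g)={\rm Cov}_\pi(g,g).$$

**Lemma 3.1.** *Let $\pi=\pi^\tau(x)$.*

1. *For every probability vector $\rho$ and $1\le p\le6$, $\ \sum_j\rho_j\log^p(e/\rho_j)\lesssim L^p$.*
2. *We have $x_j-\min x\le\tau\log(1/\pi_j)$ and $\pi\cdot x\le\min x+\tau L$. For $s\ge\tau$, $\ \sum_j\pi_je^{(x_j-\min x)/s}\le M^{\tau/s}$.*
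3. *If $y\in[-1,1]^M$, then $e^{-2/\tau}\pi_j\le\pi_j^\tau(x+y)\le e^{2/\tau}\pi_j$.*
4. *$\frac{d}{ds}\,\pi^\tau(x+sh)\cdot g=-\tau^{-1}{\rm Cov}_{\pi^\tau(x+sh)}(g,h)$.*

*Proof.* The indices with $\rho_j<e^{-u}/M$ have total mass at most $e^{-u}$, which gives (1). For (2), note that $\pi_j\le e^{-(x_j-\min x)/\tau}$, and use the concavity bounds $\sum\pi_j\log(1/\pi_j)\le L$ and $\sum\pi_j^{1-\tau/s}\le M^{\tau/s}$. Parts (3) and (4) follow directly from the definition. ∎

For the quadratic loss, expanding the square gives
$$\mathcal E(\tilde f_T)=\mathbb E\,\hat\theta\cdot\Delta-V,\qquad V=\frac12\sum_{j,k}\mathbb E[\hat\theta_j\hat\theta_k]\;\mathbb E(f_j(X)-f_k(X))^2 . \tag{3.1}$$

We use the inequalities of Hoeffding, Bernstein and Pinsker in their standard forms. We also use the fact that the relative entropy of a probability measure with respect to a product measure is at least the sum of the relative entropies of its marginals. See [5] for all of these. Finally, if $B$ is a sum of $n$ independent random signs, then, by [11], there is an absolute constant $c$ such that
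$$\mathbb P[B\ge u]\ge c\exp\big(-u^2/(cn)\big)\qquad\text{for }0\le u\le cn. \tag{3.2}$$

## 4. Proof of Theorem A

Let $K=\lfloor\sqrt{M-1}\rfloor$, so that $\log K\sim L$. Let $B$ be a sum of $n$ independent random signs, set $G(u)=\mathbb P[B\ge u]$, and let $t$ be the largest point of $n+2\mathbb Z$ for which $G(t)\ge3/K$. If $c_0$ is large enough, then Hoeffding's inequality and (3.2) give $t\sim\sqrt{nL}$.

For $u\in n+2\mathbb Z$ with $0\le u\le n$,
$$\mathbb P[B=u+2]=\frac{n-u}{n+u+2}\,\mathbb P[B=u]\le e^{-u/n}\,\mathbb P[B=u].$$
Hence $G(t+2+2m)\le e^{-mt/n}G(t+2)\le3e^{-mt/n}/K$ for every integer $m\ge0$. Set $h=2+2\lceil(x+2)n/t\rceil$. Then $h\sim x\sqrt{n/L}\lesssim t$, and
$$KG(t)\ge3,\qquad KG(t+h)\le e^{-x}. \tag{4.1}$$
Define
$$\sigma=\frac{T_0\log K}{2h}\sim\frac{T_0L^{3/2}}{x\sqrt n},\qquad \delta=\frac{\sigma(t+h)}n\sim\sigma\sqrt{\frac Ln}\sim\frac{T_0L^2}{xn}.$$
If $c_0$ is large enough and $c_1\le1/8$, then $\delta\le\sigma\le T_0\le1/8$.

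Let $X=(X^{(1)},\dots,X^{(K)})$ be uniform on $\{-1,1\}^K$ and let $Y=0$. Split $\{2,\dots,M\}$ into $K$ groups, each with at least $K$ elements, and put
$$f_1=\sqrt{1/2},\qquad f_j(X)=\sqrt{1/2+\delta-\sigma X^{(k)}}\quad\text{for $j$ in the $k$th group}.$$
(The functions in a group can be made distinct by giving them different values at an extra point of probability $0$.) Clearly $\Delta_j=\delta$ for $j\ge2$. With $B_k=\sum_{i=1}^nX_i^{(k)}$, we have
$$S_j-S_1=\sigma(t+h-B_k)\quad\text{for $j$ in the $k$th group}.$$
By (4.1), $\max_kB_k<t+h$ with probability at least $1-e^{-x}$. This proves the first claim.

We turn to the second claim. Let $T\ge T_0$. By (4.1) and independence, $\max_kB_k\ge t$ with probability at least $1-e^{-3}$. On that event, at least $K$ indices satisfy $S_j-S_1\le\sigma h\le(T/2)\log K$, and so $\hat\theta_1\le K^{-1/2}$. Therefore, for $c_0$ large enough,
$$\mathbb E\,\hat\theta\cdot\Delta\ge(1-e^{-3})(1-K^{-1/2})\,\delta\ge0.9\,\delta . \tag{4.2}$$

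It remains to bound the term $V$ in (3.1). Let $p_k$ be the total weight of the $k$th group. The square root is $1$-Lipschitz on $[1/4,1]$, so any two elements of $F$ differ by at most $2\sigma$ almost surely. Thus
$$V\le4\sigma^2\sum_{k=1}^K\mathbb E\,p_k(1-p_k).$$
View $p_k$ as a function of the real variable $B_k$. Its derivative is $(\sigma/T)p_k(1-p_k)$, and the derivative of $\log(p_k(1-p_k))$ is at most $\sigma/T\le1$ in absolute value. Conditioning on all the signs other than $X_i^{(k)}$, we get
$$\mathbb E\,X_i^{(k)}p_k=\frac12\,\mathbb E\Big[p_k\big|_{X_i^{(k)}=1}-p_k\big|_{X_i^{(k)}=-1}\Big]\ge\frac{\sigma}{e^2T}\,\mathbb E\,p_k(1-p_k).$$
Summing over $i$ and $k$ yields
$$\frac{n\sigma}{e^2T}\sum_k\mathbb E\,p_k(1-p_k)\le\mathbb E\sum_kp_kB_k\le\mathbb E\max_k|B_k|\lesssim\sqrt{nL}.$$
Hence $V\lesssim T\sigma\sqrt{L/n}\lesssim T\delta$. If $c_1$ is small enough, then $V\le0.15\,\delta$ for $T\le c_1$, and the claim follows from (3.1) and (4.2). ∎

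**Remark 4.1.** The first claim and (4.2) require only $\sigma\le1/8$, and not $T_0\le c_1$. Take $x=1$, $T=T_0$ and $\varepsilon=T_0(\log_2M)/n$. For every $\varepsilon\le c/\sqrt{nL}$, we obtain two $\varepsilon$-minimizers, one with expected excess risk at least $0.9\delta$ and the other at most $\delta/e$, where $\delta\sim\varepsilon\log M$. Thus the term $\varepsilon\log M$ in Theorem C is necessary.

## 5. Proof of Theorem B

Let $I$ be the index selected by ERM and, given the data, let $J$ be drawn from $\hat\theta$. Set
$$e_0=\mathbb E\Delta_I,\qquad e_T=\mathbb E\Delta_J,\qquad\omega=R^*-\mathbb E\min_FR_n\ge0,\qquad w=e_0+e_T+\omega .$$
We first show that $e_T-e_0$ is at most of order $L\sqrt{w/n}$, apart from a smaller term. We then show that this loss is paid for by the term $V$ in (3.1).

**Proposition 5.1.** *For every loss with values in $[0,1]$,*
$$\mathbb E|\Delta_J-\Delta_I|\lesssim L\sqrt{\frac{(1+T)w}n}+\frac{(1+T)L}n .$$

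*Proof.* Let $h=2(1+T)L\ge1$, $H=h+D_J$ and $d=\|\xi_I-\xi_J\|_2\le1$. By Lemma 3.1, $(\mathbb EH^6)^{1/6}\lesssim h$. The idea is that $d$ must be small, since otherwise a few additional observations would lower the minimal empirical risk too much.

Take $k$ new observations. Let $S^+$ be the vector of total losses over all $n+k$ observations, and let $U_j=\sum_{i=n+1}^{n+k}\xi_j(Z_i)$. The vector $S^+/(n+k)$ is the average of the empirical risk vectors of all subsamples of size $n$, and thus
$$\mathbb E\min_jS^+_j\ge(n+k)(R^*-\omega).$$
On the other hand, restricting the minimum to $\{I,J\}$ gives
$$\min_jS_j^+\le S_I+k(R^*+\Delta_I+\Delta_J)+U_I-(U_I-U_J-H)_+ .$$
Since $\mathbb ES_I=n(R^*-\omega)$ and $\mathbb EU_I=0$, it follows that
$$\mathbb E(U_I-U_J-H)_+\le kw. \tag{5.1}$$

Condition on the first $n$ observations and on $I,J$. Then $U=U_I-U_J$ is a sum of $k$ centered i.i.d. variables that are bounded by $2$ and have variance $d^2$. Suppose that $d\sqrt k\ge12H$. The fourth moment of $U$ is then at most $3k^2d^4+4kd^2\le7k^2d^4$. By Hölder's inequality, the conditional mean of $U_+$ is at least $d\sqrt k/(2\sqrt7)\ge2H$, so that of $(U-H)_+$ is at least $h$. Hence (5.1) implies
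$$\mathbb P\big[d/H\ge12/\sqrt k\big]\le kw/h\qquad\text{for every }k\ge1 .$$
Because $d/H\le1$, this gives $\mathbb P[d/H\ge u]\lesssim w/(hu^2)$ for all $u>0$. Integrating,
$$\big(\mathbb E(d/H)^{3/2}\big)^{2/3}\lesssim\sqrt{w/h}. \tag{5.2}$$

Let $\zeta\ge0$ be the smallest number such that, for all $j,j'$,
$$\Big|\frac1n\sum_{i=1}^n(\xi_j-\xi_{j'})(Z_i)\Big|\le\|\xi_j-\xi_{j'}\|_2\sqrt{\frac{2\zeta}n}+\frac{2\zeta}n .$$
By Bernstein's inequality and a union bound, $\mathbb P[\zeta>2L+u]\le e^{-u}$, and so $(\mathbb E\zeta^3)^{1/3}\lesssim L$. Moreover,
$$|\Delta_J-\Delta_I|\le\frac Hn+d\sqrt{\frac{2\zeta}n}+\frac{2\zeta}n .$$
Write $d\sqrt\zeta=(d/H)\cdot H\cdot\sqrt\zeta$ and apply Hölder's inequality with exponents $3/2$, $6$ and $6$. By (5.2), $\mathbb E\,d\sqrt\zeta\lesssim\sqrt{whL}$, and the claim follows. ∎

The second ingredient is a leave-one-out estimate. At high temperatures it yields a version of (1.1), which was itself proved in [8] by a leave-one-out argument. We need it at all temperatures.

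**Lemma 5.2.** *Under the assumptions of Theorem B, $V\ge\gamma\,(e_T+\omega-TL/n)$.*

*Proof.* Let $\Gamma=\mathbb E\sum_j\hat\theta_j(R(f_j)-R_n(f_j))$. By Lemma 3.1(2), $\Gamma\ge e_T+\omega-TL/n$. It therefore suffices to show that $\Gamma\le(4/T)e^{2/T}V$.

Let $S^-=\sum_{i<n}\ell(Z_i)$, let $Z,Z',Z''$ be new independent observations, and set $v=\ell(Z')-\ell(Z)$. By exchangeability, $\Gamma=\mathbb E\,\pi^T(S^-+\ell(Z))\cdot v$. Symmetrizing in $Z,Z'$ and using Lemma 3.1(4),
$$\Gamma=\frac1{2T}\int_0^1\mathbb E\,{\rm Var}_{\pi^T(S^-+\ell(Z)+sv)}(v)\,ds .$$
Let $\pi''=\pi^T(S^-+\ell(Z''))$. This vector has the law of $\hat\theta$ and is independent of $v$. Since ${\rm Var}_\pi(v)=\min_a\sum_j\pi_j(v_j-a)^2$, Lemma 3.1(3) bounds the variance in the integral by $e^{2/T}{\rm Var}_{\pi''}(v)$. Finally, $|\ell_j-\ell_k|\le2|f_j-f_k|$ gives $\mathbb E(v_j-v_k)^2\le8\,\mathbb E(f_j(X)-f_k(X))^2$. Hence $\mathbb E\,{\rm Var}_{\pi''}(v)\le8V$. ∎

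*Proof of Theorem B.* By (3.1) and Lemma 5.2,
$$\mathcal E(\tilde f_T)\le(1-\gamma)e_T-\gamma\omega+TL/n. \tag{5.3}$$
By Proposition 5.1 and the arithmetic–geometric mean inequality, $e_T\le e_0+\gamma w/4+c(1+T)L^2/(\gamma n)$. That is,
$$\Big(1-\frac\gamma4\Big)e_T\le\Big(1+\frac\gamma4\Big)e_0+\frac\gamma4\omega+\frac{c(1+T)L^2}{\gamma n}.$$
Multiply this by $(1-\gamma)/(1-\gamma/4)\in[0,1]$ and substitute in (5.3). The terms in $\omega$ have a nonpositive sum, and $(1-\gamma)(1+\gamma/4)\le(1-\gamma/2)(1-\gamma/4)$. This proves the theorem. ∎

## 6. Proof of Theorem C

We place every $\varepsilon$-minimizer between two auxiliary Gibbs measures, one biased toward large risks and the other toward small risks. The main task is to show that the bias has little effect on average (Proposition 6.2). This requires control of the $L_4$ distance between two functions drawn from a Gibbs measure, whereas a leave-one-out argument like that of Lemma 5.2 sees only their $L_2$ distance. The following deterministic lemma bridges the gap. Its proof applies Moreau's regularization [12] to the entropy, at all scales.

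**Lemma 6.1.** *Let $\xi_1,\dots,\xi_M$ be functions bounded by $1$. There are $\varphi_1,\dots,\varphi_M\in L_2(P)$ such that $\|\varphi_j\|_2\lesssim\sqrt{L\Lambda}$ and, for all $j,k$,*
$$\|\xi_j-\xi_k\|_4^2\le\langle\varphi_j-\varphi_k,\xi_j-\xi_k\rangle+\frac4{\sqrt n}.$$

*Proof.* For a probability vector $\alpha$, write $\xi_\alpha=\sum_i\alpha_i\xi_i$. For $\mu>0$, let $\alpha^j$ attain the minimum in
$$\Psi_j(\mu)=\min_\alpha\Big\{\sum_i\alpha_i\log\alpha_i+\frac{\|\xi_j-\xi_\alpha\|_2^2}{2\mu}\Big\}\in[-L,0],$$
and put $y_j^\mu=\xi_j-\xi_{\alpha^j}$. Let $\mu_m=4^{-m}$ and $N=\lceil\log_4n\rceil$, and define
$$\varphi_j=4\sum_{m=1}^N\frac{y_j^{\mu_m}}{\sqrt{\mu_m}}.$$
Using the minimizer for $\mu$ as a candidate for $4\mu$ gives $\Psi_j(4\mu)\le\Psi_j(\mu)-3\|y_j^\mu\|_2^2/(8\mu)$. Summing, $\sum_m\|y_j^{\mu_m}\|_2^2/\mu_m\le8L/3$. By the Cauchy–Schwarz inequality, $\|\varphi_j\|_2\lesssim\sqrt{NL}\lesssim\sqrt{L\Lambda}$.

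Fix $j,k$ and $\mu$. Set $u=\xi_j-\xi_k$, $y^\mu=y_j^\mu-y_k^\mu$ and $v=\xi_{\alpha^j}-\xi_{\alpha^k}$, so that $u=v+y^\mu$. The entropy has infinite slope at the boundary of the simplex, so the minimizers have positive coordinates. The first-order condition states that $\log\alpha_i^j-\langle y_j^\mu,\xi_i\rangle/\mu$ does not depend on $i$. Hence, by Pinsker's inequality,
$$\frac{\langle y^\mu,v\rangle}\mu=\sum_i(\alpha_i^j-\alpha_i^k)\log\frac{\alpha_i^j}{\alpha_i^k}\ge\Big(\sum_i|\alpha_i^j-\alpha_i^k|\Big)^2\ge\|v\|_\infty^2 .$$
Let $u^*$ be the nonincreasing rearrangement of $|u|$ on $(0,1)$. By Chebyshev's inequality, $u^*(\mu)\le\|v\|_\infty+\|y^\mu\|_2/\sqrt\mu$. Therefore
$$\frac{\langle y^\mu,u\rangle}\mu\ge\|v\|_\infty^2+\frac{\|y^\mu\|_2^2}\mu\ge\frac12u^*(\mu)^2 .$$
Since $|u|\le2$ and $\mu_N\le1/n$, we have $\|u\|_4^4\le16/n+3\sum_{m=1}^N\mu_mu^*(\mu_m)^4$. Taking square roots,
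$$\|u\|_4^2\le\frac4{\sqrt n}+2\sum_{m=1}^N\sqrt{\mu_m}\,u^*(\mu_m)^2\le\frac4{\sqrt n}+\langle\varphi_j-\varphi_k,u\rangle.\qquad∎$$

The next estimate is the key step. Its right-hand side does not involve the size of the vector $b$.

**Proposition 6.2.** *There is an absolute constant $c_*\ge2$ with the following property. Let $\tau\ge c_*\Lambda$ and $b\in\mathbb R^M$. Set $W=\sum_{i=1}^n\xi(Z_i)$, $\pi=\pi^\tau(b+W)$ and $\rho=\mathbb E\pi$. Then, for every $g\in[0,\infty)^M$,*
$$\mathbb E\,{\rm Cov}_\pi(g,b)\lesssim\tau\sum_j\rho_jg_j\log(e/\rho_j)+L\Lambda\max_jg_j .$$

*Proof.* Put
$$\lambda_j=\log(e/\rho_j),\qquad u_{jk}=\xi_j-\xi_k,\qquad a_{jk}=\mathbb E\pi_j\pi_k,\qquad A_j=\sum_ka_{jk}\|u_{jk}\|_4^2,\qquad A=\sum_jA_j .$$
The matrix $(a_{jk})$ is symmetric and has row sums $\rho_j$. In particular, $A_j\le4\rho_j$.

*Step 1: the effect of one observation.* Let $Z_{n+1}$ be a new observation, and set
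$$\pi^z=\pi^\tau(b+W+\xi(z)),\qquad\pi^+=\pi^{Z_{n+1}},\qquad\rho^+=\mathbb E\pi^+,\qquad w_j(z)=\frac{\mathbb E\pi_j^z}{\rho_j^+}-1 .$$
Since $\tau\ge2$, Lemma 3.1(3) gives $e^{-1}\le\rho_j^+/\rho_j\le e$ and $0<1+w_j\le e^2$.

Let $\mathbb Q_j$ be the probability measure with density $\pi_j^+/\rho_j^+$ with respect to $P^{n+1}$. This density is symmetric in the $n+1$ observations, so every marginal of $\mathbb Q_j$ has density $1+w_j$. The relative entropy of $\mathbb Q_j$ is at most $\log(1/\rho_j^+)\le\lambda_j$. We divide it among the marginals, as is done in information-theoretic generalization bounds (e.g., [6]). Because $(1+w)\log(1+w)-w\ge w^2/(2e^2)$ whenever $0<1+w\le e^2$, we obtain
$$\|w_j\|_2^2\lesssim\lambda_j/n. \tag{6.1}$$

Next, $\pi_j^z=\pi_j/(1+y)$, where $y=\sum_k\pi_k(e^{u_{jk}(z)/\tau}-1)$ and $1+y\ge1/e$. Both $y^2$ and $|y-\tau^{-1}\sum_k\pi_ku_{jk}(z)|$ are at most $c\tau^{-2}\sum_k\pi_ku_{jk}^2(z)$. As $1/(1+y)=1-y+y^2/(1+y)$, it follows that
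$$\Big|\pi_j^z-\pi_j+\frac1\tau\sum_k\pi_j\pi_ku_{jk}(z)\Big|\lesssim\frac1{\tau^2}\sum_k\pi_j\pi_ku_{jk}^2(z).$$
Take the expectation over $Z_1,\dots,Z_n$ and then subtract the mean in $z$, which does not increase the $L_2(P)$ norm. The functions $w_j$ and $u_{jk}$ are centered, so
$$\sum_ka_{jk}u_{jk}=-\tau\rho_j^+w_j+r_j,\qquad\text{where }\|r_j\|_2\lesssim A_j/\tau. \tag{6.2}$$

*Step 2: a bound on $A$.* By Lemma 6.1, the symmetry of $(a_{jk})$, (6.1), (6.2) and Lemma 3.1(1),
$$A\le\frac4{\sqrt n}+2\sum_j\Big\langle\varphi_j,\sum_ka_{jk}u_{jk}\Big\rangle\le\frac4{\sqrt n}+c\sqrt{L\Lambda}\Big(\tau\sqrt{\frac Ln}+\frac A\tau\Big).$$
If $c_*$ is large enough, the coefficient of $A$ on the right is at most $1/2$. Hence $A\lesssim\tau L\sqrt{\Lambda/n}$.

When $\rho_j\ge1/(Mn)$, we have $\lambda_j\lesssim\Lambda$. For the other indices, use $A_j\le4\rho_j$ and the fact that $\rho\mapsto\rho\sqrt{\log(e/\rho)}$ is increasing on $(0,1]$. This gives
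$$\frac{\sqrt n}\tau\sum_j\sqrt{\lambda_j}\,A_j\lesssim\frac{\sqrt{n\Lambda}}\tau\Big(A+\frac1n\Big)\lesssim L\Lambda. \tag{6.3}$$

*Step 3: eliminating $b$.* We have $\tau\log(\pi_k^+/\pi_j^+)=b_j-b_k+\sum_{i=1}^{n+1}u_{jk}(Z_i)$. Integrating with respect to $\mathbb Q_j$ and applying Jensen's inequality,
$$b_j-b_k+(n+1)\langle w_j,u_{jk}\rangle\le\tau\log(\rho_k^+/\rho_j^+)\le\tau\lambda_j .$$
Multiply by $a_{jk}$ and sum over $k$. By (6.2) and (6.1),
$$\sum_ka_{jk}(b_j-b_k)\le\tau\rho_j\lambda_j+(n+1)\big(\tau\rho_j^+\|w_j\|_2^2+\|w_j\|_2\|r_j\|_2\big)\lesssim\tau\rho_j\lambda_j+\frac{\sqrt{n\lambda_j}}\tau A_j .$$
Since $\mathbb E\,{\rm Cov}_\pi(g,b)=\sum_jg_j\sum_ka_{jk}(b_j-b_k)$ and $g\ge0$, the claim follows from (6.3). ∎

*Proof of Theorem C.* By Jensen's inequality, every $\varepsilon$-minimizer $\theta$ satisfies
$$\theta\cdot S\le\min S+n\varepsilon,\qquad\sum_j\theta_je^{D_j/s}\le e^{n\varepsilon/s}\quad\text{for }s\ge n\varepsilon. \tag{6.4}$$
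Note also that $S$ and $n\Delta+W$ differ by a constant vector, which does not affect Gibbs weights.

*Part 1.* We may assume that $t\le1$. Let $\tau=c_*\Lambda$, and define
$$g_j=\mathbf 1\{\Delta_j>r+t/2\},\qquad\pi(s)=\pi^\tau(S+s\Delta),\qquad h(s)=\mathbb E\,\pi(s)\cdot g.$$
For $|s|\le n/2$, apply Proposition 6.2 with $b=(n+s)\Delta$. Together with Lemma 3.1, it gives
$$-h'(s)=\frac{\mathbb E\,{\rm Cov}_{\pi(s)}(g,b)}{\tau(n+s)}\lesssim\frac Ln. \tag{6.5}$$
Now fix $s=2(n\varepsilon+\tau\Lambda)/t$. If $s>n/2$, then $\kappa/t\gtrsim1$ and there is nothing to prove. Assume that $s\le n/2$.

Suppose that $\theta\cdot\Delta>r+t$. By (6.4), $\min(S-s\Delta)\le\min S+n\varepsilon-s(r+t)$. Every $j$ with $g_j=0$ satisfies $S_j-s\Delta_j\ge\min S-s(r+t/2)$. These indices therefore have total $\pi(-s)$-weight at most
$$M\exp\big(-(st/2-n\varepsilon)/\tau\big)=1/n .$$
Similarly, if $\theta'\cdot\Delta\le r$, then $\min(S+s\Delta)\le\min S+n\varepsilon+sr$, and the indices with $g_j=1$ have total $\pi(s)$-weight at most $1/n$. Hence
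$$\mathbb P[\theta\cdot\Delta>r+t]\le h(-s)+\frac1n,\qquad h(s)\le\mathbb P[\theta'\cdot\Delta>r]+\frac1n .$$
By (6.5), $h(-s)-h(s)\lesssim Ls/n\lesssim\kappa/t$. Since also $1/n\lesssim\kappa/t$, the first part follows.

*Part 2.* Write $E=\mathbb E\,\theta\cdot\Delta$ and $E'=\mathbb E\,\theta'\cdot\Delta$. This time let
$$\tau=c_*\Lambda^2,\qquad m=n\varepsilon+\tau L,\qquad\kappa_1=mL/n\sim\kappa,\qquad a=E'+16\kappa_1\ge1/n,$$
and define
$$g_j=\log(1+\Delta_j/a)\in[0,\Lambda],\qquad\pi(s)=\pi^\tau(S+sg),\qquad H(s)=a+\mathbb E\,\pi(s)\cdot\Delta .$$
Observe that $(g_j-g_k)^2\le(g_j-g_k)(\Delta_j-\Delta_k)/a$. Thus, for $|s|\le na/2$ and $b=n\Delta+sg$,
$${\rm Cov}_{\pi(s)}(g,b)\ge\frac n2\,{\rm Cov}_{\pi(s)}(g,\Delta).$$
Let $\rho=\mathbb E\pi(s)$. By Proposition 6.2, the Cauchy–Schwarz inequality, Lemma 3.1 and the bound $g_j^2\le\Delta_j/a$,
$$-H'(s)=\frac1\tau\,\mathbb E\,{\rm Cov}_{\pi(s)}(g,\Delta)\lesssim\frac Ln\Big(\Big(\sum_j\rho_jg_j^2\Big)^{1/2}+1\Big)\lesssim\frac Ln\sqrt{\frac{H(s)}a}.$$
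Now fix $s=m\sqrt{a/\kappa_1}$. Then $s\ge4m\ge\max\{n\varepsilon,\tau\}$, and $s/(na)=L^{-1}\sqrt{\kappa_1/a}\le1/2$. Integrating the last inequality over $[-s,s]$ gives
$$\sqrt{H(-s)}-\sqrt{H(s)}\lesssim\frac{Ls}{n\sqrt a}=\sqrt{\kappa_1}. \tag{6.6}$$

We first compare $\theta$ with $\pi(-s)$. By Lemma 3.1(2), $\pi(-s)\cdot(S-sg)\le S_j-sg_j+\tau L$ for every $j$. Consequently,
$$g_j\le\pi(-s)\cdot g+\frac{D_j+\tau L}s .$$
Exponentiating and using Jensen's inequality, $a+\Delta_j\le(a+\pi(-s)\cdot\Delta)\,e^{(D_j+\tau L)/s}$. Average with respect to $\theta$, apply (6.4) and take expectations to get
$$a+E\le e^{m/s}H(-s). \tag{6.7}$$

We next compare $\pi(s)$ with $\theta'$. Let $x=S+sg$. By (6.4), $\min x\le\min S+n\varepsilon+s\,\theta'\cdot g$. Since $sg_j\le x_j-\min S$,
$$g_j\le\theta'\cdot g+\frac{x_j-\min x+n\varepsilon}s .$$
Exponentiate as before, average with respect to $\pi(s)$, and apply Lemma 3.1(2). This yields
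$$H(s)\le e^{m/s}(a+E'). \tag{6.8}$$

Finally, $m/s=\sqrt{\kappa_1/a}\le1/4$ and $a+E'\le2a$. Combining (6.6)–(6.8),
$$\sqrt{a+E}\le e^{m/s}\sqrt{a+E'}+c\sqrt{\kappa_1}\le\sqrt{a+E'}+c'\sqrt{\kappa_1}.$$
Squaring gives $E-E'\lesssim\sqrt{a\kappa_1}\lesssim\sqrt{E'\kappa}+\kappa$, and so $\sqrt E\le\sqrt{E'}+c\sqrt\kappa$. Exchanging $\theta$ and $\theta'$ completes the proof of the second part.

To obtain (1.2), take $\theta=\hat\theta$, let $\theta'$ be the point mass at $\hat f^{\rm ERM}$, and set $\varepsilon=T(\log_2M)/n$. By convexity,
$$\mathcal E(\tilde f_T)\le E\le(\sqrt{E'}+c\sqrt\kappa)^2\le(1+\eta)E'+\frac{2c^2\kappa}\eta.\qquad∎$$
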